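\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{openq}{Open Question}

\newcommand{\gc}{\textsc{GreedyCapture}\xspace}
\newcommand{\e}{\varepsilon}
\newcommand{\lavg}{\ell^{\mathrm{avg}}}
\newcommand{\lmax}{\ell^{\mathrm{max}}}

\title{A Short Proof of Proportional Fairness in\\Non-Centroid Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We return to the core guarantee of Caragiannis, Micha, and Shah for non-centroid clustering: with $n$ agents and $k$ clusters, \gc approximates the core within $2\lceil n/k\rceil-3$ for the average loss and within $2$ for the maximum loss, and these factors are almost tight.

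We give a shorter proof. Both upper bounds follow from one comparison, between the cluster that an agent receives and the set of her own nearest neighbors. Making this comparison an equality gives an instance on five integer points of the line. It shows that both factors are exactly tight, closing a gap of a factor of two for the average loss. We also deduce the algorithm's guarantees for fully justified representation (FJR) directly from its core guarantee.
\end{abstract}

\section{Introduction}
A clustering divides $n$ points into $k$ groups of similar points. When the points are agents, each of them has a stake in the outcome. In \emph{centroid} clustering, an agent wants a nearby cluster center. In \emph{non-centroid} clustering, which models tasks such as forming teams, there are no centers, and she judges her cluster by her average or maximum distance to its members.

Proportional fairness regards any $n/k$ agents as entitled to a cluster. A clustering is in the \emph{$\alpha$-core} if no group this large can break away and thereby reduce the loss of each of its members by a factor greater than $\alpha$. Caragiannis, Micha, and Shah~\cite{CMS} brought this requirement to the non-centroid setting. Their main result on the core~\cite[Theorem~3]{CMS} bounds $\alpha$ for a natural algorithm, \gc. Its proof consists of one argument for each loss, followed by a limiting example that reaches half of the upper bound for the average loss. This suggests two questions.
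\begin{quote}
\emph{Is there a single inequality behind these guarantees? Does its equality case tell us how bad the algorithm can be?}
\end{quote}

\subsection{Our Contributions}
We answer both questions positively and obtain a short, self-contained proof of the whole theorem (Section~\ref{sec:core}). Write $\tau=\lceil n/k\rceil$. Under either loss, the best group of at least $\tau$ available agents that an agent can join consists of her $\tau$ nearest neighbors. It therefore suffices to compare her cluster with this one set. The two sets have equal size, so the comparison involves no coalition and no normalization, and it covers both losses at once. Its equality case dictates the lower bound instance. Table~\ref{tab:summary} shows what changes.

\begin{table}[htb]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
 & \textbf{Proof in \cite{CMS}} & \textbf{This paper}\\
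\midrule
Upper bounds & one argument per loss & one comparison of two $\tau$-sets\\
Coalitions of any size & count their distant members & replace them by nearest neighbors\\
Lower bound instance & six points, one at infinity, $\e\to0$ & five integer points\\
Lower bound, average loss & approaches $\tau-3/2$ & exactly $2\tau-3$\\
Lower bound, maximum loss & approaches $2$ & exactly $2$\\
FJR of \gc & via an auxiliary problem & corollary of the $2$-core\\
\bottomrule
\end{tabular}
\caption{The two analyses of \gc. In both, the upper bounds are $2\tau-3$ and $2$.}
\label{tab:summary}
\end{table}

Our instance uses the algorithm's freedom to break ties, which the example in~\cite{CMS} does not need. Appendix~\ref{app:ties} recovers the lower bounds of~\cite{CMS} under every tie-breaking rule and shows that ties account for the missing factor of two.

In Section~\ref{sec:fjr}, we observe that an FJR guarantee for the maximum loss always implies one for the average loss. Thus the FJR guarantees of \gc require no second analysis of the algorithm.

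\subsection{Related Work}
Chen et al.~\cite{CFLM} introduced the core and \gc in centroid clustering, and Micha and Shah~\cite{MS} refined their analysis. The closest work to ours is~\cite{CMS}, which contains the only earlier proof of the theorem that we know. That proof is already elementary, and we keep two of its ideas: following the first member of a coalition to be captured, and bounding her distances through the center of her cluster. Both go back to the centroid analysis in~\cite{CFLM}. Our instance is a stripped-down relative of the one in~\cite{CMS} and borrows its use of a remote agent to spoil the last cluster.

Comparing an agent's cluster with her favorite among the remaining groups is an approximate form of the top-coalition argument of Banerjee, Konishi, and S\"onmez~\cite{BKS} for hedonic games. More recently, Cookson, Shah, and Yu~\cite{CSY} treated losses that combine the centroid and non-centroid models. Bredereck et al.~\cite{BDKP} showed that the $\alpha$-core for the maximum loss can be empty for every $\alpha<2^{1/5}$. Our proofs use none of these results.

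\section{Model}\label{sec:model}
Let $N$ be a set of $n$ agents with a distance function $d:N\times N\to\mathbb{R}_{\ge0}$ that is symmetric, has $d(i,i)=0$, and obeys the triangle inequality. Distinct agents may be at distance zero. A \emph{$k$-clustering} $C$ partitions $N$ into at most $k$ clusters, and $C(i)$ is the cluster of agent $i$. A \emph{coalition} is a set of at least $\tau=\lceil n/k\rceil$ agents. We assume $\tau\ge2$; if $\tau=1$, the algorithm below returns singletons and every loss is zero.

\paragraph{Loss functions.} The \emph{average loss} and the \emph{maximum loss} of agent $i$ in a set $S\ni i$ are
\[
\lavg_i(S)=\frac1{|S|}\sum_{j\in S}d(i,j)
\qquad\text{and}\qquad
\lmax_i(S)=\max_{j\in S}d(i,j).
\]
We write $\ell_i$ in statements that apply to both.

\section{Core}\label{sec:core}
The core asks that every coalition contain a member with little to gain from joining it.

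\begin{definition}[$\alpha$-Core]
Let $\alpha\ge1$. A clustering $C$ is in the $\alpha$-core if every coalition $S$ has a member $i$ with $\ell_i(C(i))\le\alpha\cdot\ell_i(S)$.
\end{definition}

\paragraph{The algorithm.} Algorithm~\ref{alg:gc} is the \gc algorithm of~\cite{CMS}. In each round, every remaining agent $i$ proposes the set $B_i$ of the $\tau$ remaining agents nearest to her, herself included,\footnote{This convention excludes no run. If a set of $\tau$ agents nearest to $i$ omits $i$, then all its members are at distance zero from one another, so any of them can propose it with radius zero.} and a proposal of least radius becomes a cluster. As in~\cite{CMS}, ties may be resolved in any way.

\begin{algorithm}[htb]
\caption{\gc}\label{alg:gc}
\KwIn{Agents $N$, distances $d$, integer $k$}
\KwOut{A $k$-clustering $C$}
$N'\gets N$\;
\While{$|N'|\ge\tau$}{
  \lFor{$i\in N'$}{$r_i\gets$ the distance from $i$ to her $\tau$-th nearest agent in $N'$}
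  choose a \emph{center} $c\in N'$ with the least $r_c$\;
  make $B_c$ a cluster of $C$ and set $N'\gets N'\setminus B_c$\;
}
make the agents left in $N'$, if any, the last cluster of $C$\;
\end{algorithm}

We measure running time as in~\cite{CMS}, where obtaining one radius $r_i$ counts as one step. Appendix~\ref{app:time} explains why the $O(kn)$ bound needs this convention.

\begin{theorem}\label{thm:core}
Let $\alpha=2\tau-3$ for the average loss and $\alpha=2$ for the maximum loss. Every run of \gc takes $O(kn)$ steps and returns a $k$-clustering in the $\alpha$-core. For all $k\ge2$ and $\tau\ge3$, there is a run on an instance on the line for which neither value of $\alpha$ can be lowered.
\end{theorem}

\begin{proof}
The algorithm forms $\lceil n/\tau\rceil\le k$ clusters, each in $O(n)$ steps.

\medskip\noindent\emph{Upper bound.}
Fix a round with center $c$, and an agent $i\in B_c$. For each of the other $\tau-1$ agents $j\in B_c$, we have $d(i,j)\le d(i,c)+d(c,j)$. These right-hand sides contain $2\tau-2$ terms in total. Each term is at most $r_c$, and one of them is $d(c,c)=0$. So the distances from $i$ to the members of $B_c$ have maximum at most $2r_c$ and sum at most $(2\tau-3)r_c$. Her distances to the members of $B_i$ include $r_i$, so their maximum and sum are at least $r_i\ge r_c$. Since $|B_c|=|B_i|$,
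\begin{equation}\label{eq:key}
\ell_i(B_c)\le\alpha\cdot\ell_i(B_i).
\end{equation}

Given a coalition $S$, take the first round in which $B_c$ contains some $i\in S$. Such a round exists because fewer than $\tau$ agents are left over. At its start $S\subseteq N'$, so we can turn $S$ into $B_i$ by dropping the members farthest from $i$ until $\tau$ remain, and then exchanging members for agents at least as near to $i$. Neither operation raises her loss. By~\eqref{eq:key}, $\ell_i(C(i))\le\alpha\cdot\ell_i(B_i)\le\alpha\cdot\ell_i(S)$.

\medskip\noindent\emph{Tightness.}
Equality holds in~\eqref{eq:key} when the two lists of distances are $(0,1,2,\dots,2)$ and $(0,\dots,0,1)$. To realize these lists with $k=2$, place $2\tau$ agents on the line as follows.
\[
\begin{array}{l|ccccc}
\text{position} & -1 & 0 & 1 & 2 & 2\tau^2\\\hline
\text{number of agents} & 1 & \tau-1 & 1 & \tau-2 & 1
\end{array}
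\]
No position holds $\tau$ agents, so every radius is at least $1$. The agent at $1$ may therefore be the first center, and may take everyone at $2$ and one agent $i$ at $0$. The other $\tau$ agents form the second cluster.

Let $S$ consist of the $\tau$ agents at $-1$ and $0$. The two lists above are the distances from $i$ to $C(i)$ and to $S$, so she improves by a factor of exactly $\alpha$. Every other member of $S$ has loss at most $1$ in $S$, and at least $2\tau>\alpha$ in her cluster, which contains the agent at $2\tau^2$. Hence $S$ rules out every factor below $\alpha$.

For $k>2$, add $k-2$ new positions with $\tau$ agents each. These groups have radius zero and are removed first.
\end{proof}

\section{Fully Justified Representation}\label{sec:fjr}
Fully justified representation originates with Peters, Pierczy\'nski, and Skowron~\cite{PPS} and was adapted to this model in~\cite{CMS}. It weakens the core by measuring a coalition by its worst-off member.

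\begin{definition}[$\alpha$-FJR]
Let $\alpha\ge1$. A clustering $C$ is $\alpha$-FJR if every coalition $S$ has a member $i$ with $\ell_i(C(i))\le\alpha\cdot\max_{j\in S}\ell_j(S)$.
\end{definition}

The FJR guarantees of \gc are obtained in~\cite{CMS} by showing that each round approximately solves an auxiliary problem, \textsc{Most Cohesive Cluster}. The following observation, valid for every clustering, makes that step unnecessary. The averaging inequality in its proof also appears in the proof of~\cite[Lemma~1]{CMS}.

\begin{proposition}\label{prop:transfer}
A clustering that is $\alpha$-FJR for the maximum loss is $2\alpha$-FJR for the average loss.
\end{proposition}
\begin{proof}
Let $p,q$ be a farthest pair in a coalition $S$. By assumption, some $i\in S$ has $\lmax_i(C(i))\le\alpha\cdot d(p,q)$. Averaging $d(p,q)\le d(p,j)+d(j,q)$ over $j\in S$ gives
\[
\lavg_i(C(i))\le\lmax_i(C(i))\le\alpha\bigl(\lavg_p(S)+\lavg_q(S)\bigr)\le2\alpha\cdot\max_{j\in S}\lavg_j(S).\qedhere
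\]
\end{proof}

A clustering in the $2$-core is $2$-FJR by definition, so Theorem~\ref{thm:core} and Proposition~\ref{prop:transfer} give~\cite[Corollary~1]{CMS}.

\begin{corollary}
The output of \gc is $2$-FJR for the maximum loss and $4$-FJR for the average loss.
\end{corollary}

Proposition~\ref{prop:transfer} also applies to the exact rule of~\cite[Theorem~4]{CMS}. That rule repeatedly removes a remaining coalition $T$ that minimizes $\max_{j\in T}\ell_j(T)$. It is $1$-FJR because any coalition $S$ is still a candidate in the first round that removes one of its members. When run with the maximum loss, it is therefore also $2$-FJR for the average loss. This lowers from $4$ to $2$ the bound in~\cite[Open Question~4]{CMS}, which asks for a guarantee under both losses at once.

\section{Discussion}
The guarantees of \gc come down to inequality~\eqref{eq:key}: when an agent is captured, her cluster is within a factor $\alpha$ of the best coalition still available to her. Since both factors are attained, a better guarantee requires a change to the algorithm. By Appendix~\ref{app:ties}, changing only the tie-breaking gains at most a factor of two for the average loss, and nothing for the maximum loss. The best factor achievable by any algorithm for the maximum loss lies between $2^{1/5}$~\cite{BDKP} and $2$. For the average loss, we know of no answer to the following question from~\cite{CMS}.

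\begin{openq}
Can the core for the average loss always be approximated within a factor independent of $n$ and $k$?
\end{openq}

\appendix
\section*{\centering Appendix}
The proof of Theorem~\ref{thm:core} does not use the two sections below.

\section{The Role of Ties}\label{app:ties}
The first part of the next proposition recovers the lower bounds of~\cite{CMS}. The second shows that no example without ties can improve on their bound for the average loss.

\begin{proposition}
Let $\tau\ge3$.
\begin{enumerate}
\item No tie-breaking rule gives \gc a core guarantee below $\tau-3/2$ for the average loss, or below $2$ for the maximum loss.
\item If a single agent has the least radius in every round with $|N'|>\tau$, then the output is in the $(\tau-3/2)$-core for the average loss.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, take $k=2$ and $0<\e<1$, and modify our instance as follows.
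\[
\begin{array}{l|ccccc}
\text{position} & -1-\e & 0 & 1 & 2-\e & 2\tau^2\\\hline
\text{number of agents} & 2 & \tau-2 & 1 & \tau-2 & 1
\end{array}
\]
Only the agent at $1$ has at least $\tau$ agents within distance $1$. She is thus the first center, and takes everyone at $2-\e$ and one agent $i$ at $0$. Let $S$ consist of the $\tau$ agents at $-1-\e$ and $0$. Each member other than $i$ improves from a loss of at least $2\tau$ to a loss below $2$. Agent $i$ improves her average and maximum losses by the factors
\[
\frac{1+(\tau-2)(2-\e)}{2(1+\e)}
\qquad\text{and}\qquad
\frac{2-\e}{1+\e},
\]
which tend to $\tau-3/2$ and $2$ as $\e\to0$.

For the second part, take a coalition $S$ and the first round in which $B_c$ contains some $i\in S$. If $c\in S$, then $\lavg_c(B_c)\le\lavg_c(S)$, so $c$ does not improve at all. Otherwise $|N'|>\tau$ and $i\ne c$, so $r_i>r_c$. Fewer than $\tau$ agents of $N'$ are then within distance $r_c$ of $i$, and one of them is $c\notin S$. Hence at least two of the $\tau$ members of $S$ nearest to $i$ are farther than $r_c$ from her, and $\lavg_i(S)\ge2r_c/\tau$. The proof of Theorem~\ref{thm:core} gives $\lavg_i(B_c)\le(2\tau-3)r_c/\tau$, and the claim follows.
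\end{proof}

\section{Running Time}\label{app:time}
The bound $O(kn)$, here and in~\cite{CMS}, counts evaluations of radii. If only a distance matrix is available, then each radius costs $O(n)$ by linear-time selection, for a total of $O(kn^2)$. In that model, $O(kn)$ is impossible.

\begin{proposition}
For $k=2$ and $n=2\tau$, every deterministic implementation of \gc reads at least $(\tau-1)(\tau-2)$ distances on some instance.
\end{proposition}
\begin{proof}
Let $N$ consist of two groups $P,Q$ of size $\tau-1$ and two further agents $x,y$. Distinct agents are at distance $1$ if they belong to the same group, and at distance $2$ otherwise. Let $T$ be the cluster of the output that does not contain $x$.

Suppose that $d(p,q)$ was never read, where $p\in P$ and $q\in Q$. Lowering it to $1$ preserves the triangle inequality and does not change the output. In the new instance only $p$ and $q$ have radius $1$, so $T$ must be $P\cup\{q\}$ or $Q\cup\{p\}$. For a fixed $T$, this holds for at most $\tau-1$ of the $(\tau-1)^2$ pairs $(p,q)$. The distances of all other pairs were read.
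\end{proof}

\end{document}
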